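\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\nat}{{\bf N}}
\newcommand{\Znat}{{\bf Z}}
\newcommand{\Qnat}{{\bf Q}}
\newcommand{\Rnat}{{\bf R}}
\newcommand{\eqct}{=_{\rm ct}}
\newcommand{\leqct}{\leq_{\rm ct}}
\newcommand{\supct}{>_{\rm ct}}
\newcommand{\Rand}{\mathrm{Rand}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{notation}[theorem]{Notation}

\title{\large\sc Kolmogorov Randomness for the\\
Cardinal and Ordinal Representations of Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
{\footnotesize\tableofcontents}

\begin{abstract}
Ferbus-Zanda and Grigorieff attached a Kolmogorov complexity to each of
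several set theoretical representations of integers. We ask which reals have
infinitely many incompressible prefixes, read as integers, for these
complexities. The cardinal representation gives a notion strictly between
$2$-randomness and $3$-randomness. It holds at $x$ exactly when every
nondecreasing function which is lower semicomputable in $\emptyset'$ has finite
upper derivative at $x$. It is not invariant under the exchange of $0$ and $1$:
the real $\Omega^{\emptyset'}$ is random and $1-\Omega^{\emptyset'}$ is not.
This asymmetry still occurs among the reals which are Schnorr random in
$\emptyset''$, but not among those which are computably random in
$\emptyset''$. The ordinal representation behaves in the same way, one jump
higher.
\end{abstract}

\section{Kolmogorov randomness}

\begin{notation}\ \\
1) For functions $\nat\to\nat$, the relations $\leqct$ and $\eqct$ are $\leq$
and $=$ up to an additive constant. We write $F\supct G$ if $G\leqct F$ holds
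and $F\leqct G$ fails.
\medskip\\
2) For a real $x\geq0$ we let $[x]_n=\lfloor 2^nx\rfloor$. If $x<1$, this is the
integer written with the first $n$ binary digits of $x$.
\medskip\\
3) $\lambda$ is Lebesgue measure. A {\em rational interval} is an interval
$I=[a,b]$ with rational endpoints $a<b$. For $g:\Qnat\to\Rnat$ we let
$\Delta g(I)=g(b)-g(a)$. The {\em slope} of $g$ on $I$ is $\Delta g(I)/|I|$,
where $|I|=b-a$. The {\em upper derivative} $\overline Dg(x)$ is the limit
superior of these slopes for $a<x<b$ and $b-a\to0$.
\medskip\\
4) Let $B$ be an oracle. A real $x$ is {\em $B$-left-r.e.} if
$\{r\in\Qnat:r<x\}$ is r.e.\ in $B$, and {\em $B$-right-r.e.} if $-x$ is
$B$-left-r.e. A function $g:\Qnat\to\Rnat$ is {\em lower semicomputable in $B$}
if $g(t)$ is $B$-left-r.e.\ uniformly in $t$.
\end{notation}

\subsection{Complexities attached to representations}

Ferbus-Zanda \& Grigorieff, 2002 \cite{FG02} (cf.\ also \cite{FGset}), let a
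program describe an integer $m$ by computing the iterator $F\mapsto F^{(m)}$,
by enumerating a set with $m$ elements, by enumerating two sets whose cardinals
have difference $m$, or by enumerating a preorder whose quotient has order type
$m$. The lengths of shortest programs give four complexities $K_{Church}$,
$K_{card}$, $K^{\Znat}_{card}$, $K_{ord}$ on $\nat$. They can be expressed with
oracles and infinite computations.

\begin{definition}\label{def:counter}
An {\em $A$-counter} is a function $\{0,1\}^*\to\nat\cup\{\infty\}$ which maps
$p$ to the cardinal of a set which is r.e.\ in $A$, uniformly in $p$. We let
$$K^{A,\infty}(m)=\min\{|p|:U(p)=m\},$$
where $U$ is an optimal $A$-counter, i.e.\ one for which this function is least
up to a constant.
\end{definition}

Equivalently, $U(p)$ is written in unary by a program which need not halt. We
denote by $K^A$ the usual plain complexity with oracle $A$.

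\begin{theorem}[\cite{FG02}]\label{thm:FG}
$$K_{Church}\eqct K,\qquad K_{card}\eqct K^{\emptyset,\infty},\qquad
K^{\Znat}_{card}\eqct K^{\emptyset'},\qquad K_{ord}\eqct K^{\emptyset',\infty},$$
and $K_{Church}\supct K_{card}\supct K^{\Znat}_{card}\supct K_{ord}$.
\end{theorem}

\subsection{Random reals}

We recall the classical notions (cf.\ \cite{DH}). A {\em Martin-L\"of test in
$B$} is a sequence of open sets $O_i\subseteq\Rnat$, uniformly r.e.\ in $B$,
with $\lambda(O_i)\leq2^{-i}$. It is a {\em Schnorr test in $B$} if the reals
$\lambda(O_i)$ are also uniformly computable in $B$. A real is Martin-L\"of
(resp.\ Schnorr) random in $B$ if it avoids $\bigcap_iO_i$ for every such test.
It is {\em $n$-random} if it is Martin-L\"of random in $\emptyset^{(n-1)}$. A
real in $(0,1)$ is {\em computably random in $B$} if every nonnegative
$B$-computable martingale is bounded along its binary expansion. This notion
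lies between Schnorr and Martin-L\"of randomness in $B$. Chaitin's real
$\Omega^B\in(0,1)$ is $B$-left-r.e.\ and Martin-L\"of random in $B$.

Each complexity also carries its own notion of randomness.

\begin{definition}
Let $C$ be one of the above complexities. A real $x>0$ is {\em $C$-random} if
there is a constant $c$ such that $C([x]_n)\geq n-c$ for infinitely many $n$.
We denote by $\Rand(C)$ the set of these reals.
\end{definition}

\begin{theorem}[Miller, 2004 \cite{Miller}; Nies, Stephan \& Terwijn, 2005
\cite{NST}]\label{thm:MNST}
A real $x>0$ is $K^A$-random if and only if it is Martin-L\"of random in $A'$.
\end{theorem}

Thus Church's representation gives $2$-randomness and the $\Znat$-cardinal one
gives $3$-randomness. The counterpart of this theorem for finite objects is the
formula $\limsup_nK(m\mid n)\eqct K^{\emptyset'}(m)$ of Vereshchagin, 2002
\cite{Ver}. The two remaining representations raise the following questions.
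\begin{enumerate}
\item[(Q1)] {\em Which reals are $K_{card}$-random? Which are
$K_{ord}$-random?}\\
Theorem \ref{thm:FG} and its refinements in \cite{FGref} separate the
complexities on suitable sets of integers. They do not tell whether the
associated notions of randomness differ.
\item[(Q2)] {\em What is $\limsup_nK_{card}(m\mid n)$?}\\
Vereshchagin's formula suggests that one jump is added, which would give
$K_{ord}$. This turns out to be wrong.
\end{enumerate}
Both questions are answered in \S\ref{sec:main}.

\subsection{Infinite computations, limits and derivatives}

Becher, Figueira, Nies \& Picchi, 2005 \cite{BFNP}, considered randomness for
the prefix complexity of infinite computations with {\em binary} output. They
proved that it coincides with Martin-L\"of randomness. We know of no earlier
treatment of (Q1) or (Q2), where the output is unary.

Bienvenu, Muchnik, Shen \& Vereshchagin, 2010 \cite{BMSV}, treat $2$-randomness
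and Vereshchagin's formula together, by covering the limit inferior of a
sequence of small r.e.\ sets. We follow their plan, but our sets of compressible
integers are not r.e., since an output may increase. We therefore take the limit
inferior of their distribution functions. This is how derivatives come in.

Brattka, Miller \& Nies, 2016 \cite{BMN}, proved that computable randomness
amounts to finiteness of the upper derivatives of computable nondecreasing
functions. Functions whose {\em increments} are lower semicomputable are studied
by Miyabe, Nies \& Zhang, 2016 \cite{MNZ}. We need the larger class where only
the {\em values} are lower semicomputable. Sirotenko \& Titov, 2026 \cite{ST},
construct a nondecreasing function in this class with unbounded difference
quotients at a Martin-L\"of random point. Relative to any jump oracle,
Theorem \ref{thm:char} below determines all the points where such unboundedness
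can occur.

\section{Monotone tests}

From now on we fix an oracle $A$ and an optimal $A$-counter $U$, and we let
$$C=K^{A,\infty}.$$
Up to a constant, $C$ is $K_{card}$ if $A=\emptyset$ and $K_{ord}$ if
$A=\emptyset'$. The relation $U(p)\geq m$ is r.e.\ in $A$. Hence the relation
$C(m)<k$ is recursive in $A'$.

\subsection{Definition and examples}

\begin{definition}
A {\em monotone test} is a nondecreasing function $g:\Qnat\to\Rnat$ which is
lower semicomputable in $A'$. It {\em rejects} $x$ if $\overline Dg(x)=+\infty$.
\end{definition}

A convergent series of uniformly given monotone tests is a monotone test,
provided that its terms are nonnegative or that it converges at a recursive
rate.

\begin{example}\label{ex:tests}\ \\
1) Let $(O_i)$ be a Martin-L\"of test in $A'$. Then
$g(t)=\sum_i\lambda(O_i\cap(-\infty,t))$ is a monotone test. It has slope at
least $k$ on every rational interval contained in $O_1\cap\dots\cap O_k$. So it
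rejects every point of $\bigcap_iO_i$.
\medskip\\
2) If $x$ is $A'$-right-r.e., the characteristic function of $\{t:t>x\}$ is a
monotone test which rejects $x$.
\end{example}

\subsection{The distribution function of short programs}

\begin{definition}
For $c\geq1$, $n\in\nat$ and $t\in\Qnat$, let
$$f_{c,n}(t)=2^{-n}\,card\{p:|p|<n-c\ \wedge\ U(p)\leq2^nt\},$$
$$f_c(t)=\liminf_nf_{c,n}(t),\qquad f(t)=\sum_{c\geq1}f_c(t).$$
Let also
$$D_{c,n}=\{y\geq0:C([y]_n)<n-c\},\qquad
L_c=\bigcup_N\bigcap_{n\geq N}D_{c,n}.$$
\end{definition}

The letter $f$ is reserved for this function in the rest of the paper.

\begin{proposition}\label{prop:f}\ \\
1) $f$ is a monotone test and $0\leq f\leq1$.\\
2) For every $c\geq1$ and every rational interval $I\subseteq[0,+\infty)$,
$$\Delta f(I)\geq c\,\lambda(I\cap L_c).$$
\end{proposition}

\begin{proof}
1) Each $f_{c,n}$ is nondecreasing with values in $[0,2^{-c}]$. The relation
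$f_{c,n}(t)<r$ is r.e.\ in $A$, hence so is the relation
$\inf_{n\geq N}f_{c,n}(t)<r$. These infima are therefore uniformly computable in
$A'$. Their supremum over $N$ is $f_c(t)$, which is thus uniformly
$A'$-left-r.e.
\medskip\\
2) Let $I=[a,b]$. If $y\in I$ then $[y]_n=[a]_n$ or $2^na<[y]_n\leq2^nb$.
Distinct integers have distinct programs, so that
$$\lambda(I\cap D_{c,n})\leq\Delta f_{c,n}(I)+2^{-n}.$$
Superadditivity of $\liminf$ and Fatou's lemma give
$$f_c(b)\geq f_c(a)+\liminf_n\Delta f_{c,n}(I)\geq f_c(a)+\lambda(I\cap L_c).$$
To conclude, sum these inequalities and use
$L_1\supseteq L_2\supseteq\dots\supseteq L_c$.
\end{proof}

\section{Main Theorem}\label{sec:main}

\subsection{Main theorem}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $(\rho,A)$ be $(card,\emptyset)$ or $(ord,\emptyset')$.
\medskip\\
1) A real $x>0$ is $K_\rho$-random if and only if every nondecreasing function
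$\Qnat\to\Rnat$ which is lower semicomputable in $A'$ has finite upper
derivative at $x$.
\medskip\\
2) The real $\Omega^{A'}$ is $K_\rho$-random. It ceases to be so if its digits
are flipped on any infinite $A'$-recursive set of positions. In particular,
$1-\Omega^{A'}$ is not $K_\rho$-random.
\medskip\\
3) If $x\in(0,1)$ is computably random in $A''$, then both $x$ and $1-x$ are
$K_\rho$-random. There are uncountably many $x\in(0,1)$, Schnorr random in
$A''$, such that $x$ is $K_\rho$-random and $1-x$ is not.
\medskip\\
4) The four representations give four distinct notions:
$$\Rand(K_{Church})\supsetneq\Rand(K_{card})\supsetneq
\Rand(K^{\Znat}_{card})\supsetneq\Rand(K_{ord})\supsetneq\Rand(K^{\emptyset''}).$$
The first, third and fifth sets consist of the positive $2$-random, $3$-random
and $4$-random reals, respectively.
\end{theorem}

Point 1 is proved in \S\ref{sub:char}, points 2 and 4 in \S\ref{sub:omega}, and
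point 3 in \S\ref{sub:schnorr}. The proofs are valid for $C=K^{A,\infty}$ with
any oracle $A$. Question (Q2) is answered in \S\ref{sub:limit}.

\subsection{Incompressibility and derivatives}\label{sub:char}

\begin{theorem}\label{thm:char}
For a real $x>0$, the following conditions are equivalent.
\begin{enumerate}
\item[i.] $x$ is not $C$-random.
\item[ii.] Some monotone test rejects $x$.
\item[iii.] For every $c$, some neighbourhood of $x$ is contained in $D_{c,n}$
for all large $n$.
\item[iv.] For every $c$, there is a neighbourhood of $x$ such that $f$ has
slope at least $c$ on all rational intervals contained in it.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $iii\Rightarrow i$ is clear, and Prop.~\ref{prop:f} gives
$iii\Rightarrow iv\Rightarrow ii$. Two implications remain.
\medskip\\
$i\Rightarrow ii$. Suppose that $x$ is not $C$-random and that no monotone test
rejects it. By Example \ref{ex:tests}, $x$ is Martin-L\"of random in $A'$, hence
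irrational. Since $\overline Df(x)$ is finite, there is $c$ such that $f$ has
slope $<c/2$ on every dyadic interval $I\ni x$ of length at most $1$. By $i$,
there is $N$ such that $x$ belongs to
$$P=\bigcap_{n\geq N}D_{c,n}\subseteq L_c.$$
By Prop.~\ref{prop:f}, $\lambda(P\cap I)<|I|/2$ for all these intervals $I$.

A standard density argument (cf.\ \cite{BHMN}) now gives a contradiction. The
set $P_s=\bigcap_{N\leq n\leq s}D_{c,n}$ is a union of half-open dyadic
intervals of length $2^{-s}$, and $A'$ decides which ones. Given a half-open
dyadic interval $I$, search for the least $s\geq N$ such that $2^{-s}\leq|I|$
and $\lambda(P_s\cap I)<|I|/2$. If there is one, call {\em children} of $I$ the
intervals of length $2^{-s}$ which make up $P_s\cap I$. Start from
$[\lfloor x\rfloor,\lfloor x\rfloor+1)$ and let $O_k$ be the union of the
interiors of the intervals of the $k$-th generation. Then $(O_k)$ is a
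Martin-L\"of test in $A'$. Every interval containing $x$ has a child containing
$x$. So $x\in\bigcap_kO_k$, a contradiction.
\medskip\\
$ii\Rightarrow iii$. Let $g$ reject $x$. Making $g$ constant to the left of $0$
and to the right of some integer larger than $x$, and rescaling its values, we
can suppose that $0\leq g\leq1$.
\medskip\\
{\bf Step 1. Removing one jump.}
By Post's theorem, there is a relation $R$, co-r.e.\ in $A$, such that
$r<g(t)\Leftrightarrow\exists u\ R(t,r,u)$. Fix a recursive list of
$\Qnat\times\Qnat\times\nat$. Let $g_n(t)$ be the maximum of $0$ and of all $r$
such that some triple $(t',r,u)$ among the first $n$ satisfies $t'\leq t$ and
$R(t',r,u)$. Then $g_n$ is nondecreasing, $0\leq g_n\leq g$, and
$g_n(t)\to g(t)$ for every rational $t$. Moreover, the relation $g_n(t)<r$ is
r.e.\ in $A$.
\medskip\\
{\bf Step 2. A counter.}
For integers $n\geq d\geq1$, define functions on $\nat$ by
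$$G(m)=\lfloor2^{n-d}g_n(m2^{-n})\rfloor,$$
$$H^+(m)=\min_{0\leq i\leq m}\,(G(i)+m-i),\qquad
H^-(m)=\max_{l\geq0}\,(G(m+l)-l).$$
These functions spread the increments of $G$ to the right and to the left, at
most one unit per integer. This is a discrete form of F.~Riesz's rising sun
construction; a similar shifting of intervals appears in \cite[\S5]{AS}.

The three functions are nondecreasing, with values in $\{0,\dots,2^{n-d}\}$.
Only the terms $l\leq2^{n-d}$ matter in $H^-$. Hence the relations $G(m)<j$ and
$H^\pm(m)<j$ are r.e.\ in $A$, uniformly in $n,d$.

Consider a program made of a self-delimiting code for $d$, a sign $\pm$, and an
integer $j\leq2^{n-d}$ written with exactly $n-d+1$ digits. This program
determines $n$. We let it enumerate $\{i:H^\pm(i)<j\}$, and this defines an
$A$-counter. If $H^\pm(m-1)<H^\pm(m)$, the choice $j=H^\pm(m)$ enumerates a set
with exactly $m$ elements. Thus, for either sign,
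\begin{equation}\label{eq:short}
H^\pm(m-1)<H^\pm(m)\quad\Rightarrow\quad C(m)\leq n-d+2\log_2d+O(1),
\end{equation}
with a constant independent of $m,n,d$.
\medskip\\
{\bf Step 3. Steep intervals are covered.}
Suppose that $i<m\leq i'$ and
\begin{equation}\label{eq:steep}
G(i')-G(i)\geq2(i'-i).
\end{equation}
We claim that the premise of (\ref{eq:short}) holds for some sign. At least one
of $G(m)-G(i)$ and $G(i')-G(m-1)$ is $\geq i'-i$. By definition,
$$H^+(m)=\min(G(m),\,H^+(m-1)+1),$$
$$H^-(m-1)=\max(G(m-1),\,H^-(m)-1).$$
\begin{itemize}
\item In the first case, $H^+(m-1)+1\leq G(i)+m-i\leq G(m)$. Hence
$H^+(m)=H^+(m-1)+1$.
\item In the second case, $H^-(m)-1\geq G(i')-(i'-m+1)\geq G(m-1)$. Hence
$H^-(m-1)=H^-(m)-1$.
\end{itemize}
{\bf Step 4. Conclusion.}
Given $c$, choose $d$ so that the bound in (\ref{eq:short}) is $<n-c$. Since $g$
rejects $x$, there are $0<a<x<b$ such that $g$ has slope $>2^{d+1}$ on $[a,b]$.
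We can take $a,b$ dyadic, because $g$ is nondecreasing and the interval can be
slightly enlarged. For large $n$, the numbers $i=2^na$ and $i'=2^nb$ are
integers and
$$G(i')-G(i)\geq2^{n-d}(g_n(b)-g_n(a))-1\geq2(i'-i).$$
So (\ref{eq:steep}) holds and $C(m)<n-c$ whenever $2^na<m\leq2^nb$. Any fixed
interval $(a',b)$ with $a<a'<x$ is then contained in $D_{c,n}$ for all large
$n$.
\end{proof}

\begin{corollary}\label{cor:shift}\ \\
1) Every $C$-random real is Martin-L\"of random in $A'$, and none is
$A'$-right-r.e.\\
2) Let $x$ be $C$-random, let $q>0$ be rational and let $\beta$ be
$A'$-left-r.e. If $qx+\beta>0$, then $qx+\beta$ is $C$-random.
\end{corollary}

\begin{proof}
1) Apply Theorem \ref{thm:char} to Example \ref{ex:tests}.
\medskip\\
2) The function $g(t)=\sup\{f(u):u\in\Qnat,\ u<qt+\beta\}$ is a monotone test.
For rationals $a,b,u,v$ such that $qa+\beta<u<v<qb+\beta$, we have
$g(b)-g(a)\geq f(v)-f(u)$. If $qx+\beta$ satisfied condition $iv$ then, for
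every $c$, $g$ would have slope at least $qc$ on all small intervals around $x$.
So $g$ would reject $x$.
\end{proof}

\subsection{$\Omega^{A'}$ and $1-\Omega^{A'}$}\label{sub:omega}

We use the following form of a classical result (cf.\ \cite[Chapter 9]{DH}).

\begin{theorem}[Ku\v cera \& Slaman, 2001 \cite{KS}]\label{thm:KS}
If $\alpha$ and $z$ are $B$-left-r.e.\ and $\alpha$ is Martin-L\"of random in
$B$, then $\alpha-qz$ is $B$-left-r.e.\ for some rational $q>0$.
\end{theorem}

\begin{theorem}\label{thm:omega}
Let $\alpha>0$ be $A'$-left-r.e.\ and Martin-L\"of random in $A'$.\\
1) $\alpha$ is $C$-random.\\
2) Suppose $\alpha<1$, and let $y$ be obtained by flipping the binary digits of
$\alpha$ on an infinite $A'$-recursive set $S$ of positions. Then $y$ is not
$C$-random.
\end{theorem}

\begin{proof}
1) By Theorem \ref{thm:KS} and Cor.~\ref{cor:shift}, it is enough to find one
$A'$-left-r.e.\ real $z$ which is $C$-random.

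Let $W$ be the least set of rationals which contains $0$ and which, along with
$t$, contains every rational $t'$ such that $t<t'<1+f(t)$. This set is r.e.\ in
$A'$, so that $z=\sup W\in[1,2]$ is $A'$-left-r.e. For every $t\in W$,
$$t<1+f(t)\leq z.$$
The first inequality follows by induction from the monotonicity of $f$. The
second one then follows from the closure property of $W$.

Given $t\in W$, choose $t'\in W$ with $t'\geq(t+z)/2$. Then
$$f(t')-f(t)<(z-1)-(t-1)\leq2(t'-t).$$
So every neighbourhood of $z$ contains an interval on which $f$ has slope $<2$.
Condition $iv$ of Theorem \ref{thm:char} fails, and $z$ is $C$-random.
\medskip\\
2) The real $y$ is still Martin-L\"of random in $A'$, so $0<y<1$. For $k\geq1$,
let $n_k$ be the $2k$-th element of $S$, positions being numbered from $1$. For
a word $w$, let $w^*$ be $w$ flipped on $S$.

There are $2^{n_k-2k}$ assignments $\sigma$ of digits to the positions
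$\leq n_k$ outside $S$. Let $g_{k,\sigma}(t)=1$ if some word $w$ of length $n_k$
agrees with $\sigma$ and satisfies $0.w<\alpha$ and $0.w^*\leq t$. Otherwise let
$g_{k,\sigma}(t)=0$. Then
$$g=\sum_{k\geq1}\sum_\sigma2^{k-n_k}g_{k,\sigma}$$
is a monotone test, bounded by $1$.

Let $\sigma$ be the assignment read on $\alpha$. The largest word $w$ of length
$n_k$ with $0.w<\alpha$ is the prefix of $\alpha$, and it agrees with $\sigma$.
On the words which agree with $\sigma$, the map $w\mapsto w^*$ reverses the
lexicographic order. So $g_{k,\sigma}$ jumps from $0$ to $1$ at
$t_k=2^{-n_k}[y]_{n_k}$. Hence $g$ has slope at least $2^{k-1}$ on
$[t_k-2^{-n_k},t_k+2^{-n_k}]$, and $g$ rejects $y$.
\end{proof}

This proves point 2 of Theorem \ref{thm:main}. The inclusions and
identifications in point 4 come from Theorems \ref{thm:FG} and \ref{thm:MNST}
and from the inequalities $K^{A'}\leqct C\leqct K^A$. The inclusions are strict
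because
$$1-\Omega^{A'}\in\Rand(K^A)\setminus\Rand(C),\qquad
\Omega^{A'}\in\Rand(C)\setminus\Rand(K^{A'}).$$
For the last assertion, recall that $\Omega^{A'}$ is computable in $A''$.

\begin{example}
Becher, Daicz \& Chaitin, 2001 \cite{BDC}, proved the $2$-randomness of the
probability $\alpha$ that their universal machine produces a finite output. This
real is $\emptyset'$-left-r.e. So $\alpha$ is $K_{card}$-random and $1-\alpha$
is not.
\end{example}

\subsection{Computable randomness and Schnorr randomness}\label{sub:schnorr}

The reals of Theorem \ref{thm:omega} are computable in $A''$. We now examine how
much randomness in $A''$ is compatible with the asymmetry.

\begin{proposition}\label{prop:comp}
If $x\in(0,1)$ is computably random in $A''$, then $x$ and $1-x$ are $C$-random.
\end{proposition}

\begin{proof}
The slope of $f$ on $[0.w,\,0.w+2^{-|w|}]$, as a function of the word $w$, is a
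nonnegative martingale computable in $A''$. By condition $iv$ of Theorem
\ref{thm:char}, it tends to infinity along every real of $(0,1)$ which is not
$C$-random. Finally, $x\mapsto1-x$ preserves computable randomness in $A''$.
\end{proof}

\begin{theorem}\label{thm:schnorr}
There are uncountably many $x\in(0,1)$, Schnorr random in $A''$, such that $x$
is $C$-random and $1-x$ is not.
\end{theorem}

The proof uses thin periodic sets. Such a set is slid to the right until it
carries about its fair share of the increase of $f$. Because it moves in one
direction only, its mirror image is accessible to a monotone test.

\begin{definition}
Let $J=[a,b]$ be a rational interval, let $k\geq1$ and $m,j\in\nat$, and put
$w=|J|2^{-m-k}$. The {\em comb} $T(J,k,m,j)$ is the union of the intervals
$$[a+iw,\,a+(i+1)w],\qquad0\leq i<2^{m+k},\quad i\equiv j\pmod{2^k}.$$
These intervals are its {\em teeth}. Their total length is $2^{-k}|J|$.
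\end{definition}

\begin{proposition}\label{prop:comb}
Let $J\subseteq[0,1]$ be a rational interval, let $k\geq1$, and let
$0\leq r<r'\leq2$ be rationals with $r'-r\geq1/k$. There are integers $j_m$ and
monotone tests $\gamma_m$ $(m\in\nat)$, the latter given uniformly in
$J,k,r,r',m$, with the following properties.
\begin{enumerate}
\item[a.] If $\Delta f(J)\leq r$, the sum of the $\Delta f(I)$ over the teeth
$I$ of $T(J,k,m,j_m)$ is at most $2^{-k}r'$.
\item[b.] If $I$ is a tooth of $T(J,k,m,j_m)$, then $\gamma_m$ has slope $1$ on
every rational interval contained in $1-I=\{1-y:y\in I\}$.
\item[c.] $\gamma_m\leq\gamma_{m+1}$ and $|\gamma_m(t)|\leq2^{-k}(|t|+18k)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $J=[a,b]$, $\delta=r'-r$ and $w=|J|2^{-m-k}$.
\medskip\\
{\bf Step 1. Choice of $j_m$.} For $j\in\nat$, let
$$F(j)=\sum_{\substack{0\leq i<2^{m+k}\\ i\equiv j\ (\mathrm{mod}\ 2^k)}}f(a+iw),
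\qquad E(j)=F(j)+r\lfloor j2^{-k}\rfloor-r'j2^{-k}.$$
Let $\bar f\in[0,1]$ be the mean value on $J$ of a nondecreasing extension of
$f$ to $\Rnat$. The sum $F(j)$ has one term in each of $2^m$ equal parts of $J$.
So $|F(j)-2^m\bar f|\leq\Delta f(J)\leq1$, whence
\begin{equation}\label{eq:E}
-1-r\ \leq\ E(j)-(2^m\bar f-\delta j2^{-k})\ \leq\ 1.
\end{equation}
In particular, there is a least $j\geq0$ such that $E(j+1)\leq0$. Call it $j_m$.
Since $E(0)\geq0$, we have
\begin{equation}\label{eq:cross}
E(j_m+1)\leq0\leq E(j_m).
\end{equation}
The relation $j_m\geq j$ says that $E(1),\dots,E(j)$ are positive. It is
therefore r.e.\ in $A'$, uniformly in all parameters.

Let $\mu_j$ be the sum of the $\Delta f(I)$ over the teeth of $T(J,k,m,j)$. Then
$\mu_j=F(j+1)-F(j)$, except when $2^k$ divides $j+1$, in which case
$\Delta f(J)$ has to be added. So, if $\Delta f(J)\leq r$, then
$$\mu_j\leq E(j+1)-E(j)+2^{-k}r'$$
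in both cases. With (\ref{eq:cross}), this gives property $a$.
\medskip\\
{\bf Step 2. The total shift.} Let $s_m=j_mw$. It is uniformly $A'$-left-r.e.
From (\ref{eq:E}) and (\ref{eq:cross}) we get
$$-1-r'\leq\delta j_m2^{-k}-2^m\bar f\leq1.$$
Hence the real $s=|J|\bar f/\delta\in[0,k]$, which does not depend on $m$,
satisfies
\begin{equation}\label{eq:shift}
|s_m-s|\leq3k2^{-m}.
\end{equation}
This estimate does not use the hypothesis $\Delta f(J)\leq r$.
\medskip\\
{\bf Step 3. The test.} Let $\Gamma_m$ be the primitive, vanishing at $0$, of
the characteristic function of
$$Z=\bigcup_{l\in\Znat}\,[l2^kw-w,\ l2^kw].$$
It is computable and nondecreasing, and $|\Gamma_m(u)-2^{-k}u|\leq w$. Put
$$\varepsilon_m=4k2^{-k-m},\qquad
\gamma_m(t)=\Gamma_m(t+a-1+s_m)-3\varepsilon_m.$$
This is a monotone test, uniformly in the parameters. If $y$ lies in a tooth of
$T(J,k,m,j_m)$ and $t=1-y$, the argument of $\Gamma_m$ is $a+s_m-y$, which lies
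in $Z$. This gives property $b$.

Let $\ell(t)=2^{-k}(t+a-1+s)$. By (\ref{eq:shift}), $\Gamma_m(t+a-1+s_m)$ is
within $\varepsilon_m$ of $\ell(t)$. Therefore
$$\ell-4\varepsilon_m\ \leq\ \gamma_m\ \leq\ \ell-2\varepsilon_m
\ =\ \ell-4\varepsilon_{m+1}\ \leq\ \gamma_{m+1},$$
which gives property $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:schnorr}]\ \\
{\bf Step 1. A monotone test.} Fix a recursive list
$(J_k,r_k,r'_k,e_k)_{k\geq1}$ of the quadruples made of a rational interval in
$[0,1]$, two rationals $0\leq r<r'\leq2$ and an index $e\in\nat$. We require
that each quadruple occur infinitely often. Let $\varphi_e^{A'}$ be the $e$-th
partial $A'$-recursive function of two variables, and put
$$m_k=\sup\bigl(\{0\}\cup\{\varphi^{A'}_{e_k}(k,u):
u\in\nat,\ \varphi^{A'}_{e_k}(k,u)\mbox{ is defined}\}\bigr)
\in\nat\cup\{\infty\}.$$
If $r'_k-r_k<1/k$, let $g_k=0$. Otherwise apply Prop.~\ref{prop:comb} to
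$J_k,k,r_k,r'_k$ and let
$$g_k=\sup\{\gamma_m:m\in\nat,\ m\leq m_k\}.$$
The relation $m\leq m_k$ is r.e.\ in $A'$. By property $c$, the $g_k$ are
uniformly given monotone tests and $g=\sum_kg_k$ is a monotone test. In the
second case, property $c$ also gives $g_k=\gamma_{m_k}$ when $m_k$ is finite.
\medskip\\
{\bf Step 2. Conditions.} Call an open set {\em tame} if it is r.e.\ in $A''$
and its measure is finite and computable in $A''$. With oracle $A''$, such a set
can be approximated in measure from inside, to any given precision, by finite
unions of rational intervals. So a union of two tame sets is tame. As in
\cite{BM}, we shall obtain Schnorr randomness by avoiding an increasing sequence
of such sets.

A {\em condition} is a pair $(J,V)$, where $J\subseteq[0,1]$ is a rational
interval, $V$ is tame, and
\begin{equation}\label{eq:cond}
\Delta f(J)+2\lambda(V\cap J)<2|J|.
\end{equation}
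For instance, $([0,1],\emptyset)$ is a condition. Since the inequality is
strict, any tame set of small enough measure can be added to $V$.
\medskip\\
{\bf Step 3. Shrinking a condition.} We claim that, for every condition $(J,V)$,
there are arbitrarily large $k$ with the following property:
\begin{itemize}
\item[] {\em there is a condition $(I,V)$ with $I\subseteq J$ and
$|I|\leq|J|/2$ such that $g_k$ has slope $1$ on all rational intervals contained
in $1-I$.}
\end{itemize}
Choose rationals $r,r'$ and $\varepsilon>0$ such that
$$\Delta f(J)\leq r<r',\qquad r'+2\lambda(V\cap J)+2\varepsilon<2|J|.$$
Given $k$, use $A''$ to find finitely many disjoint intervals, say $l$ of them,
which lie in $V\cap J$ and cover it up to measure $\varepsilon2^{-k-1}$. Let
$h(k)\in\nat$ be least such that $l2^{-h(k)}\leq\varepsilon/2$. An interval of
length $v$ meets $T(J,k,m,j)$ in measure at most $2^{-k}v+2^{-m-k}$. Hence, for
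all $m\geq h(k)$ and all $j$,
\begin{equation}\label{eq:equi}
\lambda(V\cap T(J,k,m,j))\leq2^{-k}(\lambda(V\cap J)+\varepsilon).
\end{equation}
The function $h$ is total and recursive in $A''$. By Shoenfield's limit lemma,
there is $e$ such that $\varphi_e^{A'}$ is total and
$h(k)=\lim_u\varphi_e^{A'}(k,u)$ for all $k$.

Take any $k\geq1/(r'-r)$ such that $(J_k,r_k,r'_k,e_k)=(J,r,r',e)$. Then
$h(k)\leq m_k<\infty$. Sum over the teeth $I$ of $T(J,k,m_k,j_{m_k})$. Property
$a$ and (\ref{eq:equi}) give
$$\sum_I\bigl(\Delta f(I)+2\lambda(V\cap I)\bigr)
\leq2^{-k}\bigl(r'+2\lambda(V\cap J)+2\varepsilon\bigr)<\sum_I2|I|.$$
So $(I,V)$ is a condition for some tooth $I$. Since $g_k=\gamma_{m_k}$, property
$b$ completes the proof of the claim.
\medskip\\
{\bf Step 4. The real $x$.} List, non effectively, the countably many Schnorr
tests in $A''$. Build conditions $(I_n,V_n)$, starting from $([0,1],\emptyset)$.
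At stage $n\geq1$, obtain $V_n$ by adding to $V_{n-1}$ a small enough component
of the $n$-th test. Then obtain $I_n$ from Step 3, with a value of $k$ not used
before. Let $x$ be the point common to all the $I_n$.
\begin{itemize}
\item If $x$ were in some $V_n$, we would have $I_{n'}\subseteq V_{n'}$ for
large $n'$, against (\ref{eq:cond}). So $x$ is Schnorr random in $A''$. In
particular, it is irrational and interior to every $I_n$.
\item By (\ref{eq:cond}), $f$ has slope $<2$ on every $I_n$. Condition $iv$ of
Theorem \ref{thm:char} fails, so $x$ is $C$-random.
\item The test $g$ has slope at least $n$ on $1-I_n$. It rejects $1-x$, which is
therefore not $C$-random.
\end{itemize}
Given any sequence of reals, we can also add to $V_n$ a small open interval with
rational endpoints around its $n$-th term. Then $x$ is not in this sequence. So
there are uncountably many such $x$.
\end{proof}

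Prop.~\ref{prop:comp} and Theorem \ref{thm:schnorr} give point 3 of Theorem
\ref{thm:main}. In Theorem \ref{thm:schnorr}, $1-x$ is also Schnorr random in
$A''$. With the example of $\Omega^{A'}$, this shows that $C$-randomness and
Schnorr randomness in $A''$ are incomparable.

\subsection{$\limsup_nK_{card}(m\mid n)$ and $K^{\emptyset'}_{\min}$}
\label{sub:limit}

The conditional complexity $C(m\mid n)$ is defined as in
Def.~\ref{def:counter}, with an optimal counter $U(p,n)$ which also receives
$n$. Following Ferbus-Zanda \& Grigorieff, 2006 \cite{FGmax}, let $K^B_{\min}$
be the optimal complexity for the partial functions which map $p$ to the
{\em least element} of a set r.e.\ in $B$, uniformly in $p$. It corresponds to
approximation from above, whereas $K^{B,\infty}$ corresponds to approximation
from below. These two complexities are incomparable for $\leqct$ (cf.\
\cite{FGmax}, and \cite{FGref} for jump oracles).

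\begin{theorem}
$\limsup_nC(m\mid n)\eqct K^{A'}_{\min}(m)$. In particular, up to a constant,
$\limsup_nK_{card}(m\mid n)$ is $K^{\emptyset'}_{\min}(m)$ and is not
$K_{ord}(m)$.
\end{theorem}

\begin{proof}
1) Write the optimal function for $K^{A'}_{\min}$ as
$M(p)=\min\{j:\exists u\ R(p,j,u)\}$, with $R$ co-r.e.\ in $A$. Let $M(p,n)$ be
the least $j<n$ such that $R(p,j,u)$ holds for some $u<n$, or $n$ if there is
none. The relation $M(p,n)>j$ is r.e.\ in $A$, so $M(p,n)$ is a conditional
$A$-counter. If $M(p)=m$, then $M(p,n)=m$ for all large $n$. This gives the
inequality $\leqct$.
\medskip\\
2) Let $\nu_{k,n}(j)$ be the number of programs $p$ such that $|p|<k$ and
$U(p,n)\geq j$. It is less than $2^k$, and the relation $\nu_{k,n}(j)\geq i$ is
r.e.\ in $A$. Hence the set
$$S_{k,i}=\{j:\nu_{k,n}(j+1)<i\mbox{ for all large }n\}$$
is r.e.\ in $A'$, uniformly in $k,i$.

Suppose that $C(m\mid n)<k$ for all large $n$, and let
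$i=\limsup_n\nu_{k,n}(m)$. For large $n$ we have
$\nu_{k,n}(m+1)<\nu_{k,n}(m)\leq i$. For $j<m$ we have
$\nu_{k,n}(j+1)\geq\nu_{k,n}(m)=i$ for infinitely many $n$. Thus
$m=\min S_{k,i}$. The integer $i$, written with exactly $k$ digits, determines
the pair $(k,i)$. Therefore $K^{A'}_{\min}(m)\leq k+O(1)$, which is the converse
inequality.
\end{proof}

\end{document}
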